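# Limits of the Range and Unanimity Width Algorithms for Kemeny Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

De, Mittal, Dey and Misra list distinct Kemeny rankings with a running time whose exponential part is $32^{r_{\max}}$ for the maximum range $r_{\max}$, and $2^{O(w)}$ for the unanimity width $w$. We study how far these two bounds can be lowered.

For unanimity width, we prove that the optimal base of the exponential equals the optimal base for 3-SAT parameterized by pathwidth. Thus the base 2, which is achievable, is optimal if and only if the Primal Pathwidth SETH holds. Under that hypothesis, $O(1/\varepsilon)$ voters already rule out time $O^*((2-\varepsilon)^w)$.

For maximum range, we prove a sharp form of McGarvey's theorem. Any pairwise margins on $m$ candidates are realized, up to scaling, by a profile of range at most $m/\sqrt2+7$, and this is best possible up to the additive constant. Consequently the base 32, which can be lowered to 4, cannot go below $2^{\sqrt2}\approx2.665$ without beating $2^m$ on all profiles. For tables that hold every top set of a Kemeny ranking, the bound $2^{\sqrt2}$ is unconditional. The gap between $2^{\sqrt2}$ and 4 remains open.

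## 1 Introduction

The Kemeny rule merges a list of votes into a ranking that has as few pairwise disagreements with them as possible. Finding such a ranking is NP-hard, but it becomes easier when the voters roughly agree. We consider two measures of agreement.

- *Maximum range.* This is the least $r_{\max}$ such that each candidate stays within $r_{\max}$ consecutive positions over all votes.
- *Unanimity width.* Join two candidates if some two voters order them differently. The unanimity width $w$ is the pathwidth of this graph.

De, Mittal, Dey and Misra [DMDM23] ask for $r$ distinct Kemeny rankings instead of one. They give algorithms with exponential parts $2^m$, $32^{r_{\max}}$ and $2^{O(w)}$, where $m$ is the number of candidates. They observe that these are comparable to the known algorithms for a single ranking. This leaves the question of how good the bounds themselves are.

Lower bounds for the Kemeny rule usually start from a digraph and turn it into votes by McGarvey's construction [McG53]. That construction uses nearly opposite votes, so it makes both parameters about $m$. We give two replacements, one that controls the range and one that controls the width.

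### 1.1 Our Contributions

**Maximum range.** If all pairs of candidates are tied, one might expect some candidate to move across almost the whole ranking. In fact a range of $m/\sqrt2+7$ suffices, and the same range suffices for arbitrary margins up to scaling [Theorem 1].

The constant $1/\sqrt2$ is optimal for the fully tied election. It is also optimal for almost every tournament when only the majority relation is prescribed [Theorem 2].

It follows that the Kemeny rankings of one profile can have $\Omega(2^{\sqrt2\,r_{\max}})$ top sets. It also follows that an $O^*(c^{r_{\max}})$ algorithm yields an $O^*(c^{m/\sqrt2})$ algorithm for all profiles [Corollary 1]. In the other direction, a standard dynamic program achieves the base 4 [Theorem 3].

**Unanimity width.** The same dynamic program has base 2 in $w$. We give reductions in both directions between Kemeny aggregation and 3-SAT that nearly preserve the width [Lemmas 2 and 3]. The two problems therefore have the same optimal base [Theorem 4]. This statement needs no hypothesis, and no path decomposition has to be supplied with the profile.

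In particular, the base 2 is optimal exactly when the Primal Pathwidth SETH holds. Also, time $O^*(2^{o(w)})$ or $O^*(2^{o(r_{\max})})$ is possible exactly when the Primal Pathwidth ETH fails [Corollary 2].

### 1.2 Related Work

The bounds $2^m$ and $32^{r_{\max}}$ for one ranking are due to Betzler et al. [BFG+09]. The algorithms for unanimity width are due to Arrighi et al. [AFOW20, AFL+21]. For the Kemeny score and the average distance, subexponential algorithms are known [KS10]. The problem is NP-hard for four voters [DKNS01] and even for three [Pet26, Mad26].

The closest earlier lower bound that we know is in [AFOW20]. It excludes time $O^*(2^{o(m)})$ for four voters under the Exponential Time Hypothesis (ETH), and hence also $O^*(2^{o(w)})$ and $O^*(2^{o(r_{\max})})$. It gives no specific base. Moreover, refutations of ETH were announced in 2026; see [KPS+26, MIT26]. According to those accounts, it remains open whether CNF-SAT with $N$ variables and unbounded clauses can be solved in time $O^*((2-\varepsilon)^N)$. A negative answer implies the Primal Pathwidth SETH of Lampis [Lam25]. The Primal Pathwidth ETH is studied in [PW26].

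We use several known tools:

- dynamic programming over the ideals of an order [SB78];
- carrying an assignment along a path decomposition [LMS18];
- encoding a small-space computation as a formula of small pathwidth [IY15, Lam25];
- Karp's gadget for feedback arc set [Kar72];
- systematic sampling [Mad49].

The new ingredients are the two constructions of votes.

## 2 Preliminaries

A profile $\Pi$ is an explicit list of $n$ linear orders, called votes, on $m$ candidates. Let $N(a,b)$ be the number of votes in which $a$ precedes $b$. The *margin* of $a$ over $b$ is $N(a,b)-N(b,a)$.

The *score* of a ranking $\pi$ is the sum of $N(b,a)$ over all pairs with $a$ before $b$ in $\pi$. A *Kemeny ranking* has minimum score. The set of Kemeny rankings depends only on the margins, and it does not change when they are scaled by a positive constant. A *top set* of a ranking is the set of its first $i$ candidates, for some $i\ge0$.

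The *range* of a candidate is its largest position minus its smallest position, plus one. The *unanimity order* puts $a$ above $b$ when $N(a,b)=n$. Every Kemeny ranking respects this order [BFG+09, Lemma 1]. An *ideal* is a set that contains everything unanimously above any of its members. We write $G_\Pi$ for the graph of non-unanimous pairs, so $w$ is the pathwidth of $G_\Pi$. The notation $O^*$ hides factors polynomial in the input size.

**Definition 1** (Kemeny Score). Given $\Pi$ and an integer $K$, decide whether some ranking has score at most $K$.

**Definition 2** (Distinct OPT Kemeny Ranking Aggregation [DMDM23]). Given $\Pi$ and an integer $r$, output $r$ distinct Kemeny rankings, or all of them if there are fewer. We abbreviate the name to Distinct Kemeny.

**Definition 3** (Pathwidth 3-SAT). Given a 3-CNF formula and a path decomposition of width $p$ of its primal graph, decide whether the formula is satisfiable. The primal graph joins two variables if they share a clause.

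The *Primal Pathwidth SETH* states that for no $\varepsilon>0$ can this problem be solved in time $O^*((2-\varepsilon)^p)$. The *Primal Pathwidth ETH* states that it cannot be solved in time $O^*(2^{o(p)})$.

Longer clauses make no difference. We can split a clause into a chain of 3-clauses and introduce the linking variables, two at a time, in copies of a bag that contains the clause. Doing this for all clauses adds at most 2 to the width.

## 3 Profiles of Small Range

We begin with the construction. Each vote has an increasing part, a decreasing part and another increasing part. A candidate from late in the order overtakes an earlier one exactly when two independent events occur. Each event has probability about $1/\sqrt2$, which produces a tie.

**Theorem 1.** *For every antisymmetric integer $m\times m$ matrix $M$, there is a profile with margins $2M$ and maximum range at most $m/\sqrt2+7$. It can be computed in time polynomial in $m$ and $\max_{a,b}|M(a,b)|$.*

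*Proof.* For $m\le7$, McGarvey's construction suffices. For even $m\ge8$, we obtain range at most $s+4$, where $s=\lceil m/\sqrt2\rceil$. For odd $m$, we add a candidate and delete it afterwards. Deletion raises a range by at most 1, so the stated bound follows.

Let $m=2g\ge8$, and set
$$\xi=1-\frac sm,\qquad \eta=1-\frac m{2s},\qquad \alpha=\frac{2m\xi}{m-1},\qquad \beta=\frac{2m\eta}{m-1}.$$
Then $(1-\xi)(1-\eta)=1/2$ and
$$0<\xi\le1-1/\sqrt2\le\eta\le1-1/\sqrt2+1/m.$$
Since $m\ge8$, this gives $0<\alpha\le\beta\le1$. Both $\alpha$ and $\beta$ are multiples of $1/D$, where $D=s(m-1)$.

**A random vote.** Split the candidates into couples numbered $1,\dots,g$. Make the following four choices independently.

1. In each couple, call one member *upper* and the other *lower*, using pairwise independent fair coins. For instance, coin $i$ can be the inner product modulo 2 of the binary expansion of $i$ with a random string of length $\lceil\log_2(g+1)\rceil$.
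2. Draw $\phi$ uniformly from $\{0,1/D,\dots,(D-1)/D\}$. Let $P$ consist of those $i\le g$ with $\lfloor i\alpha+\phi\rfloor>\lfloor(i-1)\alpha+\phi\rfloor$. Each $i$ lies in $P$ with probability $\alpha$, and $P$ always has more than $(i-1)\alpha-1$ elements below $i$.
3. Draw $Q$ in the same way with rate $\beta$, counting down from $g$. Each $i$ lies in $Q$ with probability $\beta$, and $Q$ always has more than $(g-i)\beta-1$ elements above $i$.
4. Draw candidates $a$ and $b$ uniformly and independently.

Let $L$ consist of the upper members of the couples in $P$, except $a$. Let $R$ consist of the lower members of the couples in $Q$, except $b$. The vote $V(L,R)$ lists:

- the set $L$, by increasing couple;
- the candidates outside $L\cup R$, by decreasing couple and with upper before lower;
- the set $R$, by increasing couple.

There are polynomially many equally likely outcomes. Let $\Pi_0$ contain one vote for each.

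**Range.** A candidate of couple $i$ follows all members of $L$ from smaller couples, and there are more than $(i-1)\alpha-2$ of them. It precedes all members of $R$ from larger couples, and there are more than $(g-i)\beta-2$ of them. So it stays in a fixed interval with fewer than
$$m-(g-1)\alpha+4\ \le\ m-(m-2)\xi+4\ =\ s+2\xi+4\ <\ s+5$$
positions. This remains true if the middle part of a vote is reordered.

**Ties.** In each couple, the upper member precedes the lower one, so the two are tied. Now let $u$ and $v$ belong to couples $i<j$, respectively. Then
$$v\text{ precedes }u\quad\Longleftrightarrow\quad u\notin L\ \text{ and }\ v\notin R.\tag{1}$$
The event $u\in L$ depends only on coin $i$, $P$ and $a$. Its probability is $\frac12\alpha(1-\frac1m)=\xi$. The event $v\in R$ depends only on coin $j$, $Q$ and $b$, and its probability is $\eta$. The two events are independent, so $v$ precedes $u$ with probability $(1-\xi)(1-\eta)=1/2$. Hence all margins of $\Pi_0$ are zero.

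**Changing one margin.** We modify $\Pi_0$ to give one prescribed pair a margin of 2, in either direction, leaving all other margins zero.

Suppose first that $u$ and $v$ form a couple. Take an outcome in which $v$ is upper, $a=v$ and $b=u$. Then $v$ immediately precedes $u$ in the middle part. Swapping them gives $u$ a margin of 2 over $v$.

Suppose next that $u$ and $v$ belong to couples $i<j$. Fix the coins, $P$ and $Q$ so that $u$ is upper, $v$ is lower, $i\in P$ and $j\in Q$. Let $L$ and $R$ be the sets before the removal of $a$ and $b$. Taking $a$ from the couple of $u$ and $b$ from the couple of $v$, we see that $\Pi_0$ contains both pairs of votes
$$\{V(L,R),\ V(L-u,R-v)\}\qquad\text{and}\qquad\{V(L-u,R),\ V(L,R-v)\}.$$
By (1), these give the same tallies on every pair of candidates except $\{u,v\}$. The first puts $v$ before $u$ once, and the second never does. Replacing either by a copy of the other gives the desired margin.

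Finally, take $\Pi_0$ together with $|M(u,v)|$ suitably modified copies for each pair $\{u,v\}$. In all these votes, each candidate stays in its fixed interval. ∎

We next show that $\sqrt2$ is the right constant. For the rest of this section, write $\rho=r_{\max}$.

**Lemma 1.** *Sort the candidates by their smallest position over all votes. Split the list into an initial part $A$ and the remainder $B$. For every vote, there are $A'\subseteq A$ and $B'\subseteq B$ with $|A'|+|B'|\le\rho$ such that, whenever $b\in B$ precedes $a\in A$ in that vote, we have $(b,a)\in B'\times A'$. In particular, there are at most $\rho^2/4$ such pairs.*

*Proof.* We may assume that $B$ is nonempty. Let $t$ be the smallest position ever taken by a member of $B$. Every member of $A$ takes some position at most $t$, so it never goes beyond $t+\rho-1$. If $b$ precedes $a$, both therefore lie in positions $t,\dots,t+\rho-1$. Let $A'$ and $B'$ be the members of $A$ and $B$ in these positions. ∎

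Call a set $U$ of candidates *shattered* if every subset of $U$ is the intersection of $U$ with a top set of some Kemeny ranking.

**Theorem 2.**

1. *In every profile, a shattered set $U$ satisfies $|U|^2\le2\rho^2+1$. In particular, if all margins are zero, then $\rho\ge\sqrt{(m^2-1)/2}$.*
2. *For all but an exponentially small fraction of the tournaments $T$ on $m$ candidates, every profile with majority relation $T$ has $\rho\ge m/\sqrt2-O(\sqrt m)$.*

*Proof.* (1) Choose the split in Lemma 1 so that $|A\cap U|=\lfloor|U|/2\rfloor$. Some Kemeny ranking $\pi$ puts all of $B\cap U$ before all of $A\cap U$. Let $h$ count the pairs in which $\pi$ puts a member of $B$ before a member of $A$. Then $h\ge(|U|^2-1)/4$.

Move all of $A$ ahead of all of $B$, keeping the order within each. This reverses exactly those $h$ pairs. Each vote agreed with $\pi$ on at most $\rho^2/4$ of them, so the score increases by at most $n(\rho^2/2-h)$. Optimality gives $h\le\rho^2/2$, as required. If all margins are zero, then every ranking is optimal and the whole candidate set is shattered.

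(2) Let $e(X,Y)$ count the arcs from $X$ to $Y$ in a uniformly random tournament. By Hoeffding's inequality and a union bound, with probability at least $1-2\cdot3^me^{-8m}$, all disjoint sets $X,Y$ satisfy
$$\bigl|e(X,Y)-|X||Y|/2\bigr|\le m^{3/2}.$$
Take a profile for such a tournament, and apply Lemma 1 with $|A|=\lfloor m/2\rfloor$. Each arc is supported by a majority, so some vote supports at least half of the arcs from $B$ to $A$. For that vote,
$$\frac{m^2-1}{16}-\frac{m^{3/2}}2\ \le\ \frac{e(B,A)}2\ \le\ e(B',A')\ \le\ \frac{\rho^2}8+m^{3/2}.$$
Thus $\rho^2\ge(m^2-1)/2-12m^{3/2}$. ∎

Part (1) allows any number of candidates outside $U$. So auxiliary candidates cannot produce a shattered set larger than the one in Theorem 1, apart from an additive constant.

**Corollary 1.**

1. *For every $\rho\ge8$, there is a profile of size polynomial in $\rho$ and maximum range at most $\rho$ whose Kemeny rankings have at least $2^{\sqrt2\rho-11}$ different top sets.*
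2. *If Kemeny Score can be solved in time $O^*(c^{r_{\max}})$ for some $c\ge1$, then it can be solved in time $O^*(c^{m/\sqrt2})$. For $c<2^{\sqrt2}$, this is $O^*((2-\varepsilon)^m)$ for some $\varepsilon>0$.*

*Proof.* For (1), apply Theorem 1 with $M=0$ and $m=\lfloor\sqrt2(\rho-7)\rfloor$. All $2^m$ sets are then top sets of Kemeny rankings.

For (2), apply Theorem 1 to the margins of the input. The score of each ranking in the new profile is twice its old score plus a known constant. ∎

## 4 Algorithms and Lower Bounds for Distinct Kemeny

We first record that listing reduces to deciding.

**Observation 1.** *If Kemeny Score can be solved in time $O^*(c^w)$ for some $c\ge1$, then Distinct Kemeny can be solved in time $O^*(c^wr)$.*

*Proof.* Binary search gives the optimal score. The best score of a ranking with a given initial segment is the cost of the pairs that meet the segment, plus the optimal score on the remaining candidates. Deleting candidates does not increase $w$. We can therefore search the tree of initial segments depth first, entering only those that extend to a Kemeny ranking. ∎

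The upper bounds come from the usual dynamic program over ideals.

**Theorem 3.** *Every profile satisfies $w\le2r_{\max}-2$. Distinct Kemeny can be solved in time $O^*(2^w+r)$, and hence in time $O^*(4^{r_{\max}}+r)$.*

*Proof.* As in [DMDM23], let bag $i$ contain the candidates whose interval of positions contains $i$. This is a path decomposition of $G_\Pi$. In the first vote, all members of bag $i$ lie within distance $r_{\max}-1$ of position $i$. So the bag has at most $2r_{\max}-1$ members.

Repeatedly deleting a vertex of minimum degree orders $G_\Pi$ so that each vertex has at most $w$ later neighbours. An ideal is determined by its *frontier*, the set of its members that are not unanimously above another member. The frontier is a clique of $G_\Pi$. Hence there are at most $1+m2^w$ ideals.

Generate the ideals by adding one candidate at a time. Give the step from $I$ to $I\cup\{x\}$ the cost $\sum_{c\notin I\cup\{x\}}N(c,x)$. The Kemeny rankings are exactly the shortest paths from the empty set to the full set. Once all distances to the full set are known, these paths can be listed with polynomial delay. ∎

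We now show that a faster algorithm for Pathwidth 3-SAT would improve Theorem 3.

**Lemma 2.** *Kemeny Score reduces in polynomial time to Pathwidth 3-SAT with $p\le w+O(\log(mn))$.*

*Proof.* Use the vertex order from Theorem 3, and let $d\le w$ be the largest number of later neighbours. Let $\Lambda(v)$ list $v$ and its later neighbours. We store a frontier $F$ as a name $v$ with $F\subseteq\Lambda(v)$, together with $d+1$ one-bit registers that mark $F$ in this list. Membership in the corresponding ideal $I$ can be tested by scanning the registers.

Starting from the empty ideal, repeat the following nondeterministic procedure $m$ times.

1. Guess $x\notin I$ and check that $I\cup\{x\}$ is an ideal. Add the cost of this step to a counter.
2. Unmark the members of $F$ that are unanimously above $x$.
3. Guess $v'$ and check that $\Lambda(v')$ contains $x$ and all marked candidates.
4. Permute the registers from the indexing of $\Lambda(v)$ to that of $\Lambda(v')$, and mark $x$. The permutation takes at most $d$ swaps, which are tabulated in advance for every pair $(v,v')$.

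Accept if the counter is at most $K$. An accepting run exists exactly when the optimal score is at most $K$.

The procedure takes polynomially many elementary steps, each of which reads and rewrites one register. Apart from the registers, its state has $O(\log(mn))$ bits. We let the accepting state loop.

For each step $t$, introduce variables $S_t$ for the state, variables $R_{t,i}$ for the registers, and two variables for the bits read and written. One constraint says that $S_t$, these two bits and $S_{t+1}$ form a legal step. For each $i$, another constraint says that $R_{t,i}$ and $R_{t+1,i}$ are the bits read and written if $S_t$ addresses register $i$, and are equal otherwise. Further constraints fix the initial values and require acceptance. Each constraint has $O(\log(mn))$ variables, so it has a CNF of polynomial size.

Let bag $(t,i)$ contain $S_t$, $S_{t+1}$, the two bits, the variables $R_{t+1,j}$ for $j\le i$, and the variables $R_{t,j}$ for $j\ge i$. In lexicographic order, these bags form a path decomposition of width $d+O(\log(mn))$. Finally, split the long clauses. ∎

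For the converse, each stored bit may cost only about one unit of width. We store a bit in a single candidate, which half of the voters place early and half place late. Two further candidates pull it towards these two places, and $k$ bits share them.

**Lemma 3.** *For every fixed $k\ge1$, Pathwidth 3-SAT reduces in polynomial time to Kemeny Score on profiles with*
$$n=O(k),\qquad w\le(1+2/k)\,p+O(k),\qquad r_{\max}=O(p+k).$$
*The hidden constants are absolute.*

*Proof.* We lay the formula out on a line, encode the layout as a weighted digraph, and realize the digraph by votes.

**Step 1: the layout.** We may assume that the clauses $C_1,\dots,C_q$ are nonempty. Order them so that they lie in bags $D_1,\dots,D_q$ that occur in this order in the decomposition, with repetitions allowed. Put $D_0=\emptyset$.

Assign each variable to one of $p+1$ registers, so that variables in a common bag get different registers. Adding unused registers if needed, divide the registers into $g=\lceil(p+1)/k\rceil$ *words* of size $k$.

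We create a sequence of *stations*, divided into $q+1$ *sweeps*. Sweep $s$ has one main station for each word. The words appear in increasing order for odd $s$ and in decreasing order for even $s$. Between consecutive main stations of a sweep there is a relay station.

A *bundle* is a set of *wires* from a station $i$ to a later station $j$. Its *span* is $[i,j]$, and it has a *page* in $\mathbb Z_2$. There are two kinds of bundles.

- For each word and each $s\le q$, a *data bundle* on page $s$ joins the stations of that word in sweeps $s$ and $s+1$. It has one wire for each register of the word.
- Each relay of sweep $s$ has two *control bundles* with one wire each. One arrives from the preceding station on page $s+1$. The other leaves for the following station on page $s$.

The layout has three properties.

- **(P1)** Two bundles on the same page start at different stations and end at different stations.
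- **(P2)** If two bundles on the same page have spans $[i,j]$ and $[i',j']$ with $i<i'<j$, then $j'<j$.
- **(P3)** Each station lies in the spans of at most $g+1$ data bundles and two control bundles.

Properties (P1) and (P3) are immediate. If (P2) failed, we would have $i<i'<j<j'$, so both bundles would be data bundles. But data bundles leaving the same sweep are nested, and those leaving sweeps at distance at least two have disjoint spans.

Regard the wires as Boolean variables. The stations of sweep $s\le q$ receive the following *local clauses*. A relay requires its two wires to be equal. A main station requires the incoming and outgoing wires of a register to be equal whenever that register is assigned to a variable of $D_{s-1}\cap D_s$. It also has the clause
$$\neg c_{\rm out}\ \vee\ c_{\rm in}\ \vee\ (\text{the literals of }C_s\text{ whose registers lie in its word}).$$
Here $c_{\rm in}$ and $c_{\rm out}$ are its control wires, and a term is omitted if the wire does not exist. The literals of $C_s$ are read on the outgoing data wires.

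The equalities give each variable one value over all sweeps whose bags contain it. The control wires of sweep $s$ can be set consistently exactly when some literal of $C_s$ is true. So the formula is satisfiable if and only if the local clauses are. Each station has $O(k)$ local clauses, each with at most five literals.

**Step 2: the digraph.** Every wire is a candidate. In addition, each station $i$ has a *block* $B_i$ of $O(k)$ candidates, described below. An arc $u\to v$ is *backward* in a ranking if $v$ precedes $u$. The *cost* of a ranking is the total weight of its backward arcs.

For a bundle $X$ with span $[i,j]$, create *hubs* $y_X\in B_i$ and $z_X\in B_j$. For each $x\in X$, create *ports* $a_x\in B_i$ and $b_x\in B_j$. The port $a_x$ *reads* 1 if it follows $y_X$, and 0 otherwise. The port $b_x$ is read against $z_X$ in the same way. Add these arcs:

| Arcs | Weight |
|---|---|
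| $y_X\to z_X$ | $3k+1$ |
| $x\to y_X,\quad z_X\to x,\quad a_x\to x,\quad x\to b_x$ | $2$ |
| $y_X\to a_x,\quad b_x\to z_X$ | $1$ |

We claim that these arcs cost at least $3|X|$, and that equality forces the two ports of every wire to agree.

If $z_X$ precedes $y_X$, the cost exceeds $3|X|$. So assume that $y_X$ precedes $z_X$, and let $a_x$ and $b_x$ read $\sigma$ and $\tau$. The two arcs of weight 1 cost $1-\sigma+\tau$. At least one of $x\to y_X$ and $z_X\to x$ is backward. Thus the wire costs at least 3 if $\sigma=\tau$, and at least 4 if $(\sigma,\tau)=(0,1)$. If $(\sigma,\tau)=(1,0)$, then two arcs of weight 2 are backward:

- $z_X\to x$ and $a_x\to x$, if $x$ precedes $y_X$;
- $x\to y_X$ and $x\to b_x$, if $x$ follows $z_X$;
- $x\to y_X$ and $z_X\to x$, otherwise.

This proves the claim.

Now take a local clause with $h\le5$ literals at station $i$, and evaluate it on the ports in $B_i$. Its $\ell$-th literal says that $e_\ell$ precedes $f_\ell$, where these are a port and its hub in some order. Add new candidates $u_\ell$ and $v_\ell$ to $B_i$. Add an arc $u_\ell\to v_\ell$ of weight 1, and the following arcs of weight 5:
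$$e_\ell\to u_\ell,\qquad v_\ell\to f_\ell,\qquad v_\ell\to u_{\ell'}\quad(\ell'\ne\ell).$$

Suppose that the arcs of this clause cost at most $h-1$. Then all its arcs of weight 5 are forward. Two forward arcs of weight 1 would close a cycle, so exactly one is forward. For that $\ell$, the order is $e_\ell,u_\ell,v_\ell,f_\ell$, and the literal is true. Hence the clause costs at least $h-1$, and equality forces it to hold.

Let $K_0=\sum_X3|X|+\sum_{\text{local clauses}}(h-1)$. We have shown that a ranking of cost at most $K_0$ yields wire values satisfying all local clauses.

Conversely, take such wire values, and give each port the value of its wire. We build a *canonical ranking* with one segment per station, in the order of the stations. The segment of station $i$ lists:

1. its ports of value 0;
2. its $z$-hubs;
3. the wires of value 1 that end at $i$;
4. the wires of value 0 that start at $i$;
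5. its $y$-hubs;
6. its ports of value 1.

For each local clause, choose a true literal $\ell$ and insert $u_\ell,v_\ell$ directly after $e_\ell$. Put the other $v$'s at the start of the segment and the other $u$'s at its end.

For a wire of value 0, only $z_X\to x$ and $y_X\to a_x$ are backward. For a wire of value 1, only $x\to y_X$ and $b_x\to z_X$ are backward. Each clause costs $h-1$. So the canonical ranking costs exactly $K_0$.

**Step 3: the votes.** For $t\in\mathbb Z_2$, the vote $V_t$ has one segment per station. Segment $i$ consists of
$$(\text{the page-}t\text{ bundle starting at }i),\quad B_i,\quad(\text{the page-}(t+1)\text{ bundle ending at }i),$$
with absent bundles omitted. This is well defined by (P1).

A *plain round* is a pair of votes $V_0,V_1$ in which every block and every bundle is ordered oppositely in the two votes. We may choose these internal orders freely.

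Write $u\prec v$ if both votes of a plain round put $u$ before $v$. Give the members of $B_i$ the span $[i,i]$, and give each wire the span of its bundle. Then $u\prec v$ holds in exactly two cases:

- the span of $u$ lies strictly to the left of the span of $v$;
- $u$ and $v$ are wires on the same page, and $u$ ends where $v$ starts.

Indeed, a bundle lies once on each side of every block in its span. If two bundles on different pages have intersecting spans, each comes first in the vote that places it at its start. The remaining pairs of bundles on a common page are nested, by (P1) and (P2), so their order also differs between the two votes.

Call an arc *harmless* if it is of one of the following kinds:

- $u\to v$ with $u\prec v$;
- an arc from a wire ending at $i$ to a $y$-hub of $B_i$;
- an arc from a $z$-hub of $B_j$ to a wire starting at $j$.

Harmless arcs are forward in every canonical ranking.

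Say that a pair of votes *produces* $u\to v$ if both put $u$ before $v$. A plain round produces only harmless arcs. We produce each arc of Step 2 as many times as its weight, using four kinds of rounds.

*(a) Arcs inside blocks.* To produce $u\to v$, choose a plain round in which $v$ immediately precedes $u$ in $V_0$, and swap them there. No other pair is affected. One round can treat one arc in every block, so $O(k)$ rounds suffice.

*(b) Arcs between wires and ports.* Let $x$ be on page $t$. In $V_t$, make $x$ last in its bundle and $a_x$ first in its block. They are then adjacent, and swapping them produces $a_x\to x$. By (P1), one round can do this for one wire of every bundle on page $t$. Symmetrically, a swap in $V_{t+1}$ produces $x\to b_x$. Again $O(k)$ rounds suffice.

*(c) Arcs between wires and hubs.* Fix a page $t$. For every bundle $X$ on that page, make $y_X$ last in its block in $V_{t+1}$. Then, in this vote only, move each such $y_X$ directly behind $X$.

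Let $X$ have span $[i,j]$. Any candidate $c$ overtaken by $y_X$ is of one of three kinds.

- It belongs to $X$. The round then produces the desired arc $c\to y_X$.
- It is a wire ending at $i$. The round then produces a harmless arc.
- It belongs to one of $B_{i+1},\dots,B_j$, to a bundle starting at one of these stations, or to a page-$t$ bundle ending strictly between $i$ and $j$. In the last case, the bundle starts after $i$, by (P1) and (P2). So $y_X\prec c$ in all these cases, and the two votes now disagree on the pair.

The mirror image moves each $z_X$ directly ahead of $X$ in $V_t$. It produces the arcs $z_X\to x$, and otherwise only harmless arcs. Eight rounds suffice.

*(d) Arcs between hubs.* Add $3k+1$ plain rounds. Each produces every arc $y_X\to z_X$.

The profile consists of all these $O(k)$ votes. A round contributes 1 to the score for each pair on which its two votes disagree, and 2 for each produced arc that is backward. Therefore the score of any ranking is
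$$K_1+2\cdot(\text{its cost in Step 2})+2\cdot(\text{number of additional produced arcs that are backward}),$$
where $K_1$ is a computable constant and arcs are counted with multiplicity. All additional arcs are harmless. So the last term is nonnegative, and it vanishes for canonical rankings. The optimal score is thus at most $K_1+2K_0$ if and only if the formula is satisfiable.

**Step 4: the parameters.** Define the *extent* of a wire or hub to be the span of its bundle. Every other member of $B_i$ has extent $[i,i]$. In every vote, each candidate lies in the segment of a station within its extent. Candidates with disjoint extents are therefore ordered unanimously.

Let bag $i$ contain the candidates whose extent contains $i$. These bags form a path decomposition of $G_\Pi$. By (P3) and $g\le p/k+1$, each has size at most
$$(g+1)(k+2)+O(k)\le(1+2/k)\,p+O(k).$$

Finally, every extent has $O(g)$ stations, and $O(k)$ extents start at each station. So $G_\Pi$ has maximum degree $O(gk)=O(p+k)$. The range of a candidate is at most its degree plus one. ∎

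The two reductions identify the optimal base.

**Theorem 4.** *For every $c\ge1$, the following are equivalent.*

1. *For every $\varepsilon>0$, Pathwidth 3-SAT can be solved in time $O^*((c+\varepsilon)^p)$.*
2. *For every $\varepsilon>0$, Distinct Kemeny can be solved in time $O^*((c+\varepsilon)^wr)$.*
3. *For every $\varepsilon>0$ and every fixed $n$, Kemeny Score on at most $n$ votes can be solved in time $O^*((c+\varepsilon)^w)$.*

*Proof.* Statement 1 implies statement 2 by Lemma 2 and Observation 1, since $(c+\varepsilon)^{O(\log(mn))}$ is polynomial. Statement 2 with $r=1$ implies statement 3.

Assume statement 3 and fix $\varepsilon>0$. Choose $k$ with $(c+\varepsilon/2)^{1+2/k}\le c+\varepsilon$. Applying Lemma 3 and then the algorithm with base $c+\varepsilon/2$ proves statement 1. ∎

**Corollary 2.**

1. *Kemeny Score can be solved in time $O^*((2-\varepsilon)^w)$ for some $\varepsilon>0$ if and only if the Primal Pathwidth SETH fails. If that hypothesis holds, then for every $\varepsilon\in(0,1)$ this running time is impossible already for $O(1/\varepsilon)$ voters.*
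2. *Each of the running times $O^*(2^{o(w)})$ and $O^*(2^{o(r_{\max})})$ is achievable for Kemeny Score if and only if the Primal Pathwidth ETH fails.*

*Proof.* The equivalence in (1) follows from Theorem 4. For the number of voters, take $k=\lceil3/\varepsilon\rceil$ in Lemma 3. Then
$$(2-\varepsilon)^{1+2/k}\le2e^{-\varepsilon/2}4^{\varepsilon/3}<2.$$

For (2), Lemma 2 turns time $O^*(2^{o(p)})$ into time $O^*(2^{o(w)})$. This is also $O^*(2^{o(r_{\max})})$, because $w\le2r_{\max}-2$. Lemma 3 with $k=1$ turns the latter back into $O^*(2^{o(p)})$. ∎

## 5 Concluding Remarks and Future Work

For unanimity width, listing Kemeny rankings has exactly the same optimal base as satisfiability parameterized by pathwidth. For maximum range, we have determined up to an additive constant how much range is needed to realize arbitrary margins.

Two questions remain. First, we have not determined the optimal base for maximum range. Up to polynomial factors, the largest number of top sets lies between $2^{\sqrt2\,r_{\max}}$ and $4^{r_{\max}}$. Theorem 2 bounds the size of shattered sets, but this alone does not close the gap. Second, the number of voters in Corollary 2 grows as the base approaches 2. We do not know whether every fixed number of voters admits a base below 2.
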